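# Sequential Max-Margin at Finite Regularization: Tight Residuals and the Exact Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear classification on separable data with regularization strength $\lambda$. Evron et al. (2023) proved, for almost all datasets, that the $t$-th iterate is within $O(t\ln\ln\frac1\lambda)$ of a scaled Sequential Max-Margin (SMM) iterate. We reduce this residual to $O(\ln t+\ln\ln\frac1\lambda)$, for all datasets and all orderings of a finite pool of tasks. The two schemes therefore agree in direction for $\lambda^{-o(1)}$ tasks, where previously fewer than $\ln\frac1\lambda$ were covered. We also give a dimension-free bound for arbitrary jointly separable streams, valid for every $\lambda>0$. For cyclic and random orderings of jointly separable tasks, the new residual is tight on every instance. The horizon $\lambda^{-o(1)}$ is then exact, unless SMM converges to the offline max-margin solution. Past this horizon, we describe the iterates up to an error of $O(\ln\ln\frac t\lambda)$.

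## 1 Introduction

A continual learner receives tasks one after another, and fitting a new task can undo what it learned before. A common remedy penalizes movement away from the previous weights (Kirkpatrick et al., 2017). For linear classifiers on separable data, Evron et al. (2023) showed that a weak penalty makes the learner behave like Sequential Max-Margin (SMM), which projects the weights onto each task's margin constraints in turn. Convergence results for projections thereby became results on forgetting.

This reduction has been justified only for short task sequences. The original theorem covers $o(\ln\frac1\lambda/\ln\ln\frac1\lambda)$ tasks. Its genericity argument also leaves recurring tasks unresolved in general (their Appendix B.3). Schliserman et al. (2026) extended the reduction to homogeneous networks without genericity, but for a fixed number of tasks and with no rate. Forgetting bounds, however, concern long sequences in which tasks do recur.

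We determine how accurate the reduction is, how long it lasts, and what replaces it afterwards.

**Our Contributions**

- For every finite pool of separable tasks and every ordering, the residual is $O(\ln t+\ln\ln\frac1\lambda)$, with explicit constants (Theorem 3.1).
- For jointly separable streams, we prove a finite-$\lambda$ bound that needs no recurrence and does not depend on the dimension. It is tight up to an absolute constant (Theorem 3.3 and Proposition 3.4).
- When jointly separable tasks recur regularly, one drift term reduces the residual to $O(\ln\ln\frac t\lambda)$ at all times (Theorem 4.5).
- In that setting, the order of the residual in Theorem 3.1 is optimal on every instance. Its horizon is optimal whenever SMM misses the max-margin solution (Corollaries 4.6 and 4.7).
- The main bound extends to regularization schedules and to the logistic loss (Section 5).

## 2 Setting

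There are $T$ binary classification tasks. Task $m$ is a finite nonempty list $S_m$ of samples in $\mathbb R^D$. We absorb the labels by writing $x$ for $yx$. An ordering $\tau:\mathbb N^+\to[T]$ selects the task of each iteration. A stream without repetitions is the case $\tau(t)=t$, $t\le T$.

**Notation.** Let $X$ be the list of all $N$ samples of all tasks, and let $R=\max_{x\in X}\|x\|$. The number of samples processed by iteration $t$ is $N_t=\sum_{s\le t}|S_{\tau(s)}|\le Nt$. Throughout,
$$L=\ln(1/\lambda).$$

**Assumption 2.1 (Separability).** Every set $\mathcal W_m=\{w: w^\top x\ge1\ \ \forall x\in S_m\}$ is nonempty.

**Assumption 2.2 (Joint separability).** The set $\mathcal W^\star=\bigcap_m\mathcal W_m$ is nonempty. We denote its minimum-norm element, the offline max-margin solution, by $w^\star$.

Our main theorem needs only the first assumption. Its constants are the following.

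**Definition 2.3 (Conditioning of the pool).** Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $X$, including $\{0\}$. Let $d=\dim\operatorname{span}X$, and define
$$\sigma=\min\{\operatorname{dist}(x,E): E\in\mathcal E,\ x\in X\setminus E\}>0,\qquad \kappa=\frac1R\Big(1+\frac R\sigma\Big)^{d}.$$

These constants are finite for every dataset, degenerate or not. They do not depend on $\tau$, $t$ or $\lambda$.

## 3 Algorithmic Bias at Finite Regularization

We compare the two schemes of Evron et al. (2023).

> **Scheme 1 (Regularized Continual Learning).** Set $u_0=0$ and
> $$u_t=\operatorname*{argmin}_{u}\ \sum_{x\in S_{\tau(t)}}e^{-u^\top x}+\frac\lambda2\|u-u_{t-1}\|^2 .$$

> **Scheme 2 (Sequential Max-Margin).** Set $w_0=0$ and $w_t=P_{\tau(t)}(w_{t-1})$, where $P_m$ is the Euclidean projection onto $\mathcal W_m$.

We measure their disagreement in direction by $\Delta_t=\big\|u_t/\|u_t\|-w_t/\|w_t\|\big\|$. Since $\|w_t\|\ge1/R$ for $t\ge1$, the triangle inequality gives
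$$\Delta_t\le 2R\,\|u_t/c-w_t\|\qquad\text{for every }c>0. \tag{1}$$
Here $u_t\neq0$ whenever the right side is below $2$.

Theorem 3.1 of Evron et al. states that $\|u_t-Lw_t\|=O(t\ln L)$ for almost all datasets. Hence $\Delta_t\to0$ when $t=o(L/\ln L)$. Our main result replaces the product $t\ln L$ by a sum of logarithms.

**Theorem 3.1 (Logarithmic residual for all datasets).** Under Assumption 2.1, for every ordering, every $\lambda\in(0,1)$ and every $t\ge1$,
$$\|u_t-Lw_t\|\ \le\ \kappa\left[1+\ln\Big(1+\frac{2\kappa L}{\sigma}+\frac{RN_t}{\kappa}\Big)\right].$$
In particular, as $\lambda\to0$ the residual is $O(\ln t+\ln\ln\frac1\lambda)$, with a constant that depends only on the datasets. Moreover, $\Delta_t\to0$ whenever $\ln t=o(\ln\frac1\lambda)$.

The proof is in Appendix A.

**Remark 3.2 (Differences from the earlier analysis).** The earlier proof builds an approximate minimizer for each task and adds up the errors. This requires strictly positive dual variables and costs $\ln L$ per task. We use only the signs of the residual's increments. Once the residual has a large inner product with a sample, that sample pushes it back, up to an exponentially small error. A Lyapunov function from the theory of polyhedral reflection turns this into a bound on the entire trajectory.

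### 3.1 A Universal Bound for Task Streams

The constant $\kappa$ can be large, and it can grow as new tasks join the pool. Under joint separability, it can be removed at the price of a square root.

Let $\theta>0$ be the unique solution of
$$\theta e^{\theta}=\frac1{\lambda\|w^\star\|^2}.$$
As $\lambda\to0$, we have $\theta=L-\ln L-\ln\|w^\star\|^2+o(1)$.

**Theorem 3.3 (Dimension-free bound).** Under Assumption 2.2, for every ordering, every $\lambda>0$ and every $t\ge1$,
$$\Big\|\frac{u_t}{\theta}-w_t\Big\|\le2\|w^\star\|\sqrt{\varepsilon_t+\varepsilon_t^2},\qquad\text{where }\ \varepsilon_t=\frac{\ln(2N_t)}{\theta}.$$
Consequently, $\Delta_t\le4R\|w^\star\|\sqrt{\varepsilon_t+\varepsilon_t^2}$.

Thus, on any stream with bounded $R$ and $\|w^\star\|$, the directions agree over $\lambda^{-o(1)}$ samples, even if no task ever repeats. The square root cannot be avoided in a bound of this kind.

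**Proposition 3.4 (Tightness of the universal bound).** Let $N\ge3$ and $\theta e^\theta=1/\lambda$, and suppose that $\varepsilon=\ln(2N)/\theta\le1$. There is a task with $N$ samples in $\mathbb R^2$, with $\|w^\star\|=1$ and $R\le\sqrt3$, for which
$$\|u_1/\theta-w_1\|\ge\sqrt{\varepsilon/6}\qquad\text{and}\qquad\tan\angle(u_1,w_1)\ge\sqrt{\varepsilon/12}.$$

Both results are proved in Appendix A.3.

**Remark 3.5 (Forgetting at finite $\lambda$).** Evron et al. measure forgetting by $F_m(w)=\max_{x\in S_m}(1-w^\top x)_+^2$. Since $\sqrt{F_m}$ is $R$-Lipschitz, Theorem 3.3 gives
$$F_m(u_t/\theta)\le2F_m(w_t)+8R^2\|w^\star\|^2(\varepsilon_t+\varepsilon_t^2).$$
Every bound on the forgetting of the SMM iterates therefore yields one for Scheme 1.

## 4 Recurring Tasks and the Exact Horizon

**Question.** Does the agreement with SMM really end after $\lambda^{-o(1)}$ tasks?

We show that it does by identifying the motion that SMM misses. This section uses Assumption 2.2, and its proofs are in Appendix B.

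### 4.1 Fair Orderings

**Definition 4.1 (Fair ordering).** A *round* is a block of consecutive iterations in which every task appears. For an integer $G\ge2$, an ordering is *$G$-fair* if, for every $n\ge1$, its first $nG$ iterations contain $n$ disjoint rounds.

Cyclic orderings, with or without reshuffling, are $\max\{T,2\}$-fair. An i.i.d. ordering with full support is almost surely $G$-fair for some finite random $G$. Indeed, the lengths of its successive rounds are i.i.d. with finite mean, so the strong law of large numbers applies.

**Lemma 4.2 (The SMM limit).** Under a $G$-fair ordering, $w_t$ converges to some $w_\infty\in\mathcal W^\star$. This limit satisfies $\min_{x\in X}w_\infty^\top x=1$ and $\|w_\infty\|\le2\|w^\star\|$. For $t\ge G$,
$$\|w_t-w_\infty\|\le8R^2\|w^\star\|^3\,G/t .$$

Evron et al. proved convergence and the norm bound for cyclic and random orderings. They also observed that $w_\infty$ can differ from $w^\star$.

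### 4.2 The Drift

SMM stops at margin $1$. The exponential loss keeps pushing, and after $t$ tasks it has raised the margin from about $L$ to about $L+\ln t$. The next definition describes the resulting motion.

**Definition 4.3 (Sweeping path).** Let $v:[0,\infty)\to\mathbb R^D$ be the locally absolutely continuous path with $v(0)=w_\infty$, with $v(a)\in(1+a)\mathcal W^\star$ for all $a$, and with
$$\dot v(a)\in\operatorname{cone}\{x\in X: v(a)^\top x=1+a\}\quad\text{for almost every }a.$$
Write $\bar v(a)=v(a)/(1+a)$ and $\bar v(\infty)=w^\star$.

This is Moreau's sweeping process for the moving polyhedron $(1+a)\mathcal W^\star$.

**Lemma 4.4 (Properties of the path).** The path $v$ exists, is unique, and is $\|w^\star\|$-Lipschitz. For all $a\ge0$,
$$\|\bar v(a)-w^\star\|^2\le\|\bar v(a)\|^2-\|w^\star\|^2\le\frac{\|w_\infty\|^2-\|w^\star\|^2}{(1+a)^2}.$$

**Theorem 4.5 (An expansion valid at all times).** There is a constant $C$, depending only on the datasets, such that for every $G$-fair ordering, every $\lambda\le1/e$ and every $t\ge1$,
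$$\Big\|u_t-Lw_t-L\Big(v\big(\tfrac{\ln t}{L}\big)-w_\infty\Big)\Big\|\le C\ln\Big(G\ln\frac t\lambda\Big).$$

### 4.3 Optimality of the Main Theorem

**Corollary 4.6 (The residual is tight on every instance).** Fix jointly separable datasets and a fair ordering. There are $c_1,c_2,\lambda_0>0$ such that, for all $\lambda\le\lambda_0$ and all $t\ge1$,
$$c_1(\ln t+\ln L)\le\max_{s\le t}\|u_s-Lw_s\|\le c_2(\ln t+\ln L).$$

**Corollary 4.7 (The exact horizon).** Fix jointly separable datasets and a fair ordering.

1. Take any sequence of pairs $(\lambda,t)$ with $\lambda\le1/e$, $t\to\infty$ and $(\ln t)/L\to a\in[0,\infty]$. Then $u_t/\ln(t/\lambda)\to\bar v(a)$.
2. Let $\lambda\to0$ and $t=t(\lambda)$. If $w_\infty\ne w^\star$, then $\Delta_t\to0$ **if and only if** $\ln t=o(\ln\frac1\lambda)$. If $w_\infty=w^\star$, then $\Delta_t\to0$ for every choice of $t(\lambda)$.

So the limits $\lambda\to0$ and $t\to\infty$ need not commute. Taking $\lambda\to0$ first selects the direction of $w_\infty$. Taking $t\to\infty$ at a fixed $\lambda$ selects that of $w^\star$. The horizons $t=\lambda^{-a}$ trace the path between the two.

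**Example 1.** Alternate between $S_1=\{(1,0)\}$ and $S_2=\{(\frac12,1)\}$. SMM stops after two steps at $w_\infty=(\frac65,\frac25)$, whereas $w^\star=(1,\frac12)$. Definition 4.3 is satisfied by
$$v(a)=w_\infty+a\,(\tfrac25,\tfrac45)\ \text{ for }a\le\tfrac13,\qquad v(a)=(1+a)w^\star\ \text{ for }a\ge\tfrac13 .$$
The learner leaves the SMM direction at every polynomial horizon. It reaches the max-margin direction at $t=\lambda^{-1/3}$.

**Table 1.** Guarantees for linear models. The residual in the fourth row is stated within its horizon, at scale $\theta$.

| Result | Data | Residual | Horizon |
|---|---|---|---|
| Evron et al. (2023) | almost all | $O(t\ln L)$ | $t=o(L/\ln L)$ |
| Schliserman et al. (2026), logistic loss | all | $o(L)$, no rate | fixed $t$ |
| Theorem 3.1 | all | $O(\ln t+\ln L)$ | $\ln t=o(L)$ |
| Theorem 3.3 | jointly separable streams | $O(\lVert w^\star\rVert\sqrt{\theta\ln 2N_t})$ | $\ln 2N_t=o(\theta)$ |
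| Theorem 4.5, with drift | jointly separable, fair ordering | $O(\ln(L+\ln t))$ | all $t$ |

## 5 Extensions

### 5.1 Varying Regularization Strengths

Suppose that iteration $s$ of Scheme 1 uses a strength $\lambda_s\in(0,1)$, and let $L_s=\ln(1/\lambda_s)$. Let $z_0=0$, and let $z_s$ be the projection of $z_{s-1}$ onto $L_s\mathcal W_{\tau(s)}$. Then $z_s/L_s$ follows the scheduled SMM scheme of Evron et al., with the ratios $L_{s-1}/L_s$ in place of their limits.

**Proposition 5.1.** Under Assumption 2.1, $\|u_t-z_t\|$ satisfies the bound of Theorem 3.1 with $L$ replaced by $\max_{s\le t}L_s$.

### 5.2 The Logistic Loss

**Proposition 5.2.** Replace $e^{-u^\top x}$ by $\ln(1+e^{-u^\top x})$ in Scheme 1. For all $\lambda$ below a threshold depending only on the datasets, Theorem 3.1 holds with an additional term $\kappa\ln2$. For such $\lambda$, Theorem 4.5 and Corollaries 4.6 and 4.7 hold as stated.

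Both propositions are proved in Appendix C.

## 6 Related Work

The closest results are those of Evron et al. (2023) and Schliserman et al. (2026). Both build on the single-task theorem of Rosset et al. (2004). The second uses $\Gamma$-convergence and already removes genericity at fixed $t$. Our contribution is the quantitative dependence on $t$ and $\lambda$, together with its optimality. Rates for the projection scheme itself, such as those of Schliserman and Koren (2026), are complementary and can be combined with Remark 3.5.

Jung et al. (2025) run a fixed number of gradient steps on each task. Under a non-degeneracy assumption, they prove convergence to the offline max-margin direction for cyclic and random orderings, extending Soudry et al. (2018). The case $a=\infty$ of Corollary 4.7 is the analogue for Scheme 1. Xiao and Jia (2026) approximate full-batch logistic gradient descent from a large initialization by a path that includes a stage of minimum-margin growth. Our path $v$ is of the same kind, and we do not claim the idea of such a path as new.

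Several of our tools are classical. Lemma A.1 is a discrete, perturbed form of the Lipschitz property of normal reflection in polyhedra (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). Its Lyapunov function, a maximum over subspaces, follows a construction used for polyhedral hysteresis operators (Krejčí, 1999). Boundedness of SMM without joint separability also follows from Meshulam (1996) and Bauschke and Tung (2025). Theorem 3.3 combines the perceptron argument of Novikoff (1962) with an energy estimate in the style of Tanaka (1979). Existence of the sweeping path is due to Moreau (1977).

## 7 Discussion and Future Work

SMM describes regularized continual classification for exponentially more tasks than was known. Over polynomially many regular repetitions, the learner then moves from the SMM limit toward the max-margin solution.

Some questions remain. Our constant $\kappa$ is exponential in the rank of the data, and we have not determined the best such constant. Past the horizon, our description requires joint separability and a fair ordering. We also do not treat nonlinear models or weighting matrices that change between tasks.

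## Appendix A. Proofs for the Algorithmic Bias (Section 3)

The optimality condition of Scheme 1 is
$$u_s-u_{s-1}=\sum_{x\in S_{\tau(s)}}\beta_{s,x}\,x,\qquad\beta_{s,x}=e^{L-u_s^\top x}. \tag{2}$$
The KKT conditions of Scheme 2 are
$$w_s-w_{s-1}=\sum_{x\in S_{\tau(s)}}\alpha_{s,x}\,x,\qquad\alpha_{s,x}\ge0,\quad w_s^\top x\ge1,\quad\alpha_{s,x}(w_s^\top x-1)=0. \tag{3}$$
By the conic Carathéodory theorem, we may choose the multipliers so that, for each $s$, the samples with $\alpha_{s,x}>0$ are linearly independent. For samples outside $S_{\tau(s)}$, we set $\alpha_{s,x}=\beta_{s,x}=0$.

### A.1 Auxiliary Lemmas

**Lemma A.1 (Stability).** Let $\delta\ge0$. Suppose that for $t_0<s\le t$,
$$r_s=r_{s-1}+\sum_{x\in X}c_{s,x}\,x+e_s,$$
where the real coefficients satisfy
$$r_s^\top x>\delta\ \Rightarrow\ c_{s,x}\le0,\qquad r_s^\top x<-\delta\ \Rightarrow\ c_{s,x}\ge0. \tag{4}$$
Then
$$\|r_t\|\le\|r_{t_0}\|+\kappa\delta+\sum_{t_0<s\le t}\|e_s\|.$$

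*Proof.* Fix $\eta>\delta$. For $0\le j\le d$, let $g_j=\frac\eta R\big((1+R/\sigma)^j-1\big)$. Then
$$g_0=0,\qquad g_j\le\kappa\eta,\qquad\sigma(g_{j+1}-g_j)=\eta+Rg_j.$$
Define
$$V(r)=\max_{E\in\mathcal E}\sqrt{\operatorname{dist}(r,E)^2+g_{\dim E}^2}.$$
This function is $1$-Lipschitz and satisfies $\|r\|\le V(r)\le\|r\|+\kappa\eta$.

Fix $s$ and write $r=r_s$. Let $E$ attain the maximum in $V(r)$, let $j=\dim E$, and let $Q$ be the orthogonal projection onto $E^\perp$. Comparing $E$ with $\{0\}$ gives $\|r\|^2\le\|Qr\|^2+g_j^2$. Hence
$$\|r-Qr\|\le g_j. \tag{5}$$

Now take $x\in X\setminus E$. The subspace $E'=E+\mathbb Rx$ belongs to $\mathcal E$, and
$$\operatorname{dist}(r,E')^2=\|Qr\|^2-\frac{((Qr)^\top x)^2}{\|Qx\|^2}.$$
Comparing $E$ with $E'$ and using $\|Qx\|\ge\sigma$, we get
$$|(Qr)^\top x|\ge\sigma\sqrt{g_{j+1}^2-g_j^2}\ge\sigma(g_{j+1}-g_j)=\eta+Rg_j .$$
By (5), $r^\top x$ differs from $(Qr)^\top x$ by at most $Rg_j$. So the two have the same sign, and $|r^\top x|\ge\eta>\delta$. Condition (4) then gives $c_{s,x}(Qr)^\top x\le0$. For $x\in E$, this product is zero.

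With $p=\sum_xc_{s,x}x$, it follows that
$$\|Q(r-p)\|^2\ge\|Qr\|^2-2(Qr)^\top p\ge\|Qr\|^2.$$
Using the same $E$ in the definition of $V(r-p)$, we obtain
$$V(r_s)\le V(r_s-p)=V(r_{s-1}+e_s)\le V(r_{s-1})+\|e_s\|.$$
Sum over $s$ and let $\eta\downarrow\delta$. ∎

**Lemma A.2 (Bounded multipliers).** Under Assumption 2.1, $\|w_s\|\le\kappa$ and $\alpha_{s,x}\le2\kappa/\sigma$ for all $s$ and $x$.

*Proof.* By (3), $\alpha_{s,x}=0$ whenever $|w_s^\top x|>1$. Lemma A.1, with $r_s=w_s$, $\delta=1$ and $e_s=0$, gives $\|w_s\|\le\kappa$.

Suppose that $\alpha_{s,x}>0$. Let $E$ be the span of the other samples with positive multipliers at iteration $s$. By linear independence, $x\notin E$. Therefore
$$\sigma\alpha_{s,x}\le\alpha_{s,x}\operatorname{dist}(x,E)=\operatorname{dist}(w_s-w_{s-1},E)\le2\kappa.\qquad∎$$

Under Assumption 2.2, we write
$$K=\|w^\star\|^2,\qquad M=K\theta,\qquad A_t=\sum_{s\le t}\sum_x\alpha_{s,x},\qquad B_t=\sum_{s\le t}\sum_x\beta_{s,x}.$$
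The definition of $\theta$ says that $L=\theta+\ln M$. So (2) gives
$$u_s^\top x=\theta+\ln(M/\beta_{s,x})\qquad\text{for }x\in S_{\tau(s)}. \tag{6}$$
Jensen's inequality over the $N_t$ processed samples gives
$$\sum_{s\le t}\sum_{x\in S_{\tau(s)}}\beta_{s,x}\ln\frac M{\beta_{s,x}}\le B_t\ln\frac{N_tM}{B_t}. \tag{7}$$
We also use that every sequence with $q_0=0$ satisfies
$$\tfrac12\|q_t\|^2=\sum_{s\le t}\Big(q_s^\top(q_s-q_{s-1})-\tfrac12\|q_s-q_{s-1}\|^2\Big)\le\sum_{s\le t}q_s^\top(q_s-q_{s-1}). \tag{8}$$

**Lemma A.3 (Total mass).** Under Assumption 2.2, for all $t\ge1$,
$$A_t\le2K,\qquad\|w_t\|\le2\|w^\star\|,\qquad B_t\le2K(\theta+\ln N_t).$$

*Proof.* Every sample has $w^{\star\top}x\ge1$. Hence $A_t\le w^{\star\top}w_t$ and $B_t\le w^{\star\top}u_t$.

By (3) and (8), $\|w_t\|^2\le2A_t$. Thus $A_t^2\le K\|w_t\|^2\le2KA_t$, which gives the first two claims.

By (6), (7) and (8),
$$B_t^2\le K\|u_t\|^2\le2KB_t\big(\theta+\ln N_t+\ln(M/B_t)\big).$$
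If $B_t\ge M$, the last logarithm is nonpositive and the third claim follows. Otherwise $B_t<K\theta$, and it holds trivially. ∎

### A.2 Main Result

**Recall Theorem 3.1.** With $\delta=\ln(1+2\kappa L/\sigma+RN_t/\kappa)$, we have $\|u_t-Lw_t\|\le\kappa(1+\delta)$.

*Proof.* Fix $t$ and let $r_s=u_s-Lw_s$, so that $r_0=0$. For $x\in S_{\tau(s)}$, equations (2) and (3) give
$$\beta_{s,x}=e^{-r_s^\top x}\,e^{-L(w_s^\top x-1)}\le e^{-r_s^\top x},\qquad\text{with equality if }\alpha_{s,x}>0. \tag{9}$$
For $s\le t$, write $r_s-r_{s-1}=\sum_xc_{s,x}x+e_s$, where
$$c_{s,x}=\beta_{s,x}\mathbf 1[r_s^\top x\le\delta]-L\alpha_{s,x},\qquad e_s=\sum_x\beta_{s,x}\mathbf 1[r_s^\top x>\delta]\,x .$$
We check condition (4).

1. If $r_s^\top x>\delta$, then $c_{s,x}=-L\alpha_{s,x}\le0$.
2. If $r_s^\top x<-\delta$ and $\alpha_{s,x}=0$, then $c_{s,x}=\beta_{s,x}\ge0$.
3. If $r_s^\top x<-\delta$ and $\alpha_{s,x}>0$, then (9) and Lemma A.2 give $\beta_{s,x}>e^\delta\ge2\kappa L/\sigma\ge L\alpha_{s,x}$. So again $c_{s,x}\ge0$.

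By (9), each coefficient in $e_s$ is at most $e^{-\delta}$. Therefore
$$\sum_{s\le t}\|e_s\|\le RN_te^{-\delta}\le\kappa.$$
Lemma A.1 gives $\|r_t\|\le\kappa\delta+\kappa$. The remaining claims of the theorem follow from $N_t\le Nt$ and from (1) with $c=L$. ∎

### A.3 The Universal Bound

*Proof of Theorem 3.3.* Let $r_s=u_s-\theta w_s$. For $x\in S_{\tau(s)}$, equation (6) gives
$$r_s^\top x=\ln(M/\beta_{s,x})-\theta(w_s^\top x-1).$$
By (3), $(\beta_{s,x}-\theta\alpha_{s,x})(w_s^\top x-1)=\beta_{s,x}(w_s^\top x-1)\ge0$. We now apply (8), then (7) and $\beta_{s,x}\le B_t$:
$$
\begin{aligned}
\tfrac12\|r_t\|^2&\le\sum_{s\le t}\sum_{x\in S_{\tau(s)}}(\beta_{s,x}-\theta\alpha_{s,x})\ln\frac M{\beta_{s,x}}\\
&\le B_t\ln\frac{N_tM}{B_t}+\theta A_t\ln\frac{B_t}M\\
&=B_t\ln N_t+M(p-q)\ln q .
\end{aligned}
$$
Here $q=B_t/M>0$, and $p=A_t/K\in[0,2]$ by Lemma A.3.

If $q\le1$, then $(p-q)\ln q\le-q\ln q\le1/e$. If $1\le q\le2$, it is at most $(2-q)(q-1)\le1/4$. If $q\ge2$, it is nonpositive. In all cases it is at most $1/2$.

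By Lemma A.3 and $4\ln2\ge1$,
$$\|r_t\|^2\le4K(\theta+\ln N_t)\ln N_t+K\theta\le4K\big(\theta+\ln(2N_t)\big)\ln(2N_t).$$
Dividing by $\theta^2$ proves the first claim. The second follows from (1), since $w^{\star\top}u_t\ge B_t>0$ ensures that $u_t\ne0$. ∎

*Proof of Proposition 3.4.* Let $b>0$ solve $be^{2b}=\theta e^\theta$, so that $\theta/2\le b\le\theta$. Put $h=\sqrt{\ln(N-1)/b}$. For $N\ge3$ we have $\frac13\ln(2N)\le\ln(N-1)\le\ln(2N)$. Hence $\varepsilon/3\le h^2\le2\varepsilon$.

The task consists of the sample $(1,0)$ and $N-1$ copies of $(1,h)$. Then $w_1=w^\star=(1,0)$ and $R^2=1+h^2\le3$.

We claim that $u_1=(2b,hb)$. At this point, the coefficient of $(1,0)$ in (2) is $e^{-2b}/\lambda=b$. The total coefficient of $(1,h)$ is $(N-1)be^{-h^2b}=b$. So (2) holds, and strict convexity proves the claim.

It follows that $\tan\angle(u_1,w_1)=h/2\ge\sqrt{\varepsilon/12}$. The second coordinate of $u_1-\theta w_1$ is $\sqrt{b\ln(N-1)}\ge\theta\sqrt{\varepsilon/6}$. ∎

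## Appendix B. Proofs for Recurring Tasks (Section 4)

For $t\ge G$, a $G$-fair ordering has at least $\lfloor t/G\rfloor\ge t/(2G)$ disjoint rounds within its first $t$ iterations. We use this fact twice.

### B.1 The SMM Limit and the Sweeping Path

*Proof of Lemma 4.2.* By Lemma A.3, $\sum_s\|w_s-w_{s-1}\|\le2RK$. So $w_t$ converges, and its limit has norm at most $2\|w^\star\|$.

Let $t\ge G$. Some round within the first $t$ iterations has total $\alpha$-mass at most $4KG/t$. Let $t'$ be its last iteration. Each sample has margin at least $1$ at some iteration of this round. Within the round, the iterate moves by at most $4RKG/t$. Hence
$$w_{t'}^\top x\ge1-\eta\quad\text{for all }x\in X,\qquad\text{where }\eta=4R^2KG/t .$$
Thus $p=w_{t'}+\eta w^\star$ lies in $\mathcal W^\star$. Every $P_m$ is nonexpansive and fixes $p$, so $\|w_s-p\|\le\eta\|w^\star\|$ for all $s\ge t'$. This gives $\|w_t-w_\infty\|\le2\eta\|w^\star\|$. It also gives $\operatorname{dist}(w_\infty,\mathcal W^\star)\le\eta\|w^\star\|$, and letting $t\to\infty$ shows that $w_\infty\in\mathcal W^\star$.

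Finally, $\min_{x\in X}w_s^\top x\le1$ for all $s$, by induction. It holds at $s=0$. At each later step, either $w_s=w_{s-1}$, or some $\alpha_{s,x}>0$ and then $w_s^\top x=1$. Passing to the limit completes the proof. ∎

We use the following classical result (Moreau, 1977; see also Kunze and Monteiro Marques, 2000).

> **Moreau's theorem.** Let $\mathcal C(a)$, $a\ge0$, be nonempty closed convex subsets of a Hilbert space. Suppose that $a\mapsto\mathcal C(a)$ is $\Gamma$-Lipschitz in Hausdorff distance. For each $v_0\in\mathcal C(0)$, there is a unique locally absolutely continuous $v$ with $v(0)=v_0$ and $v(a)\in\mathcal C(a)$ such that, for almost every $a$, $-\dot v(a)$ lies in the normal cone of $\mathcal C(a)$ at $v(a)$. This solution is $\Gamma$-Lipschitz.

*Proof of Lemma 4.4.* Take $\mathcal C(a)=(1+a)\mathcal W^\star$. For $a<a'$,
$$\mathcal C(a)+(a'-a)w^\star\subseteq\mathcal C(a')\subseteq\mathcal C(a).$$
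So Moreau's theorem applies with $\Gamma=\|w^\star\|$. The negative of the normal cone of this polyhedron is the cone in Definition 4.3.

For almost every $a$, write $\dot v=\sum_x\gamma_xx$ with $\gamma_x\ge0$, summing over samples with $v^\top x=1+a$. Then
$$v^\top\dot v=(1+a)\sum_x\gamma_x\le(1+a)\,w^{\star\top}\dot v\le(1+a)K.$$
Integration gives $\|v(a)\|^2\le\|w_\infty\|^2+((1+a)^2-1)K$, which is the second inequality of the lemma.

Since $\bar v(a)\in\mathcal W^\star$ and $w^\star$ is the projection of $0$ onto $\mathcal W^\star$, we have $\bar v(a)^\top w^\star\ge K$. Expanding $\|\bar v(a)-w^\star\|^2$ gives the first inequality. ∎

### B.2 Proof of Theorem 4.5

Here $L\ge1$, and $C,C_0,C_1$ denote positive constants that depend only on the datasets. The value of $C$ may change between lines. Put
$$\ell_t=L+\ln t,\qquad\Lambda_t=\ln(G\ell_t)\ge\ln2,\qquad y_t=L\,v\Big(\frac{\ln t}L\Big).$$
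We must show that $\|u_t-y_t-L(w_t-w_\infty)\|\le C\Lambda_t$.

Let $t_0$ be the smallest positive integer with $t_0\ge G\ell_{t_0}$. Then $t_0\ge G\ge2$. The function $t-G\ln t$ is nondecreasing for $t\ge G$, so $t\ge G\ell_t$ for all $t\ge t_0$.

**Proof's idea.** Up to $t_0$, Theorem 3.1 suffices. After $t_0$, we show that every margin stays above $\ell_t-C\Lambda_t$. This lets us compare $u_t$ with $y_t$ through Lemma A.1.

**Step 1: Iterations $t\le t_0$.** For $t<t_0$ we have $t<G\ell_t$. Also $t_0\le2(t_0-1)<2G\ell_{t_0}$. Thus $\ln t\le2\Lambda_t$ for all $t\le t_0$.

Theorem 3.1 gives $\|u_t-Lw_t\|\le C\Lambda_t$. Lemma 4.4 gives $\|y_t-Lw_\infty\|\le\|w^\star\|\ln t\le C\Lambda_t$. This proves the theorem for $t\le t_0$.

For later use, note that $t\ge GL$ when $t\ge t_0$. So Lemma 4.2 gives
$$L\|w_t-w_\infty\|\le C\qquad\text{for all }t\ge t_0. \tag{10}$$
In particular, $\|u_{t_0}-y_{t_0}\|\le C\Lambda_{t_0}$.

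**Step 2: A lower bound on all margins.** We claim that
$$u_t^\top x\ge\ell_t-C_1\Lambda_t\qquad\text{for all }x\in X\text{ and }t\ge t_0. \tag{11}$$
If $\theta\ge1$, then $\theta\le L-\ln K$. Hence Lemma A.3 gives $B_t\le C\ell_t$. So some round within the first $t$ iterations has total $\beta$-mass
$$b\le C_0G\ell_t/t\le C_0.$$
Let $t'$ be its last iteration. Each $x\in X$ is processed at some iteration $s$ of the round, and there
$$u_s^\top x=L-\ln\beta_{s,x}\ge L-\ln b\ge\ell_t-\Lambda_t-\ln C_0. \tag{12}$$
Also $\|u_{t'}-u_s\|\le Rb\le RC_0$. Therefore $u_{t'}^\top x\ge\ell_t-\delta$ for all $x\in X$, with $\delta=C\Lambda_t$.

Apply Lemma A.1 on $(t',t]$ to $r_s=u_s-u_{t'}$, with
$$c_{s,x}=\beta_{s,x}\mathbf 1[r_s^\top x\le\delta],\qquad e_s=\sum_x\beta_{s,x}\mathbf 1[r_s^\top x>\delta]\,x .$$
Condition (4) is immediate. If $r_s^\top x>\delta$, then $u_s^\top x>\ell_t$, and so $\beta_{s,x}<1/t$. Hence $\sum_s\|e_s\|\le RN$.

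The lemma gives $\|u_t-u_{t'}\|\le\kappa\delta+RN\le C\Lambda_t$, and (11) follows.

**Step 3: Increments of the path.** Let $s\ge2$ and $a_s=(\ln s)/L$. By Definition 4.3, $y_s^\top x\ge\ell_s$ for all $x\in X$.

Let $J_s$ consist of the samples for which $v(a)^\top x=1+a$ at some $a\in[a_{s-1},a_s]$. Almost everywhere on this interval, $\dot v$ lies in the closed convex cone generated by $J_s$. Integrating gives
$$y_s-y_{s-1}=\sum_{x\in X}\gamma_{s,x}\,x,\qquad\gamma_{s,x}\ge0,\qquad\gamma_{s,x}=0\ \text{ for }x\notin J_s.$$
Since $v$ is $\|w^\star\|$-Lipschitz and $L(a_s-a_{s-1})\le1$,
$$y_s^\top x\le\ell_s+R\|w^\star\|\qquad\text{for all }x\in J_s. \tag{13}$$

**Step 4: Iterations $t>t_0$.** Now set $\delta=(C_1+1)\Lambda_t+R\|w^\star\|$ and $r_s=u_s-y_s$. For $t_0<s\le t$, write $r_s-r_{s-1}=\sum_xc_{s,x}x+e_s$, where
$$c_{s,x}=\beta_{s,x}\mathbf 1[r_s^\top x\le\delta]-\gamma_{s,x},\qquad e_s=\sum_x\beta_{s,x}\mathbf 1[r_s^\top x>\delta]\,x .$$

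1. If $r_s^\top x>\delta$, then $c_{s,x}\le0$. Moreover $u_s^\top x>\ell_s+\delta$, so $\beta_{s,x}\le e^{-\delta}/s\le1/(s\ell_t)$.
2. If $r_s^\top x<-\delta$, then (11) gives $y_s^\top x>\ell_s+R\|w^\star\|$. By (13), $x\notin J_s$, and so $c_{s,x}=\beta_{s,x}\ge0$.

Thus (4) holds, and $\sum_s\|e_s\|\le RN(1+\ln t)/\ell_t\le RN$. Lemma A.1 and Step 1 give
$$\|u_t-y_t\|\le\|u_{t_0}-y_{t_0}\|+\kappa\delta+RN\le C\Lambda_t.$$
Together with (10), this proves the theorem. ∎

### B.3 Proofs of Optimality

*Proof of Corollary 4.6.* The upper bound follows from Theorem 3.1, whose right side increases with $t$. For the lower bound, let $\rho=\max_{s\le t}\|u_s-Lw_s\|$.

By (2) and (9), $\|u_1\|\le RNe^{R\rho}$. Since $\|w_1\|\ge1/R$,
$$L\le R\|u_1\|+R\rho\le(R^2N+1)e^{R\rho}.$$
Hence $\ln L\le2R\rho$ for all sufficiently small $\lambda$.

Next, use Lemma 4.2 to choose a sample with $w_\infty^\top x=1$. Then $(y_t-Lw_\infty)^\top x\ge\ln t$, so Theorem 4.5 gives $R\rho\ge\ln t-C\Lambda_t$. We have
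$$\Lambda_t\le\ln G+\ln L+\ln(1+\ln t),\qquad C\ln(1+\ln t)\le\tfrac12\ln t+C',$$
where $C'$ depends only on $C$. For $\lambda$ small enough that $C\ln G+C'\le\ln L$, it follows that
$$\tfrac12\ln t\le R\rho+(C+1)\ln L\le(2C+3)R\rho .$$
The bounds on $\ln L$ and $\ln t$ together prove the claim. ∎

*Proof of Corollary 4.7.* Dividing the estimate of Theorem 4.5 by $\ell_t\ge L$ gives
$$\Big\|\frac{u_t}{\ell_t}-\bar v\Big(\frac{\ln t}L\Big)\Big\|\le\|w_t-w_\infty\|+\frac{C\ln(G\ell_t)}{\ell_t}.$$
The right side tends to zero as $t\to\infty$, uniformly in $\lambda\le1/e$. By Lemma 4.4, $\bar v$ is continuous on $[0,\infty]$. This proves part 1.

For part 2, it suffices to consider subsequences along which $(\ln t)/L\to a\in[0,\infty]$. If $a=0$, then $\Delta_t\to0$ by Theorem 3.1. If $a>0$, then $t\to\infty$. By part 1, $\Delta_t$ converges to the distance between the unit vectors along $\bar v(a)$ and $w_\infty$.

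If $w_\infty=w^\star$, Lemma 4.4 gives $\bar v(a)=w^\star$, and this distance is zero.

If $w_\infty\ne w^\star$, then $\|w_\infty\|>\|w^\star\|$, and Lemma 4.4 gives $\|\bar v(a)\|<\|w_\infty\|$. Equal directions would then force $\bar v(a)=c\,w_\infty$ with $0<c<1$. This is impossible, because $\bar v(a)\in\mathcal W^\star$ while $\min_xw_\infty^\top x=1$. So the limiting distance is positive. ∎

## Appendix C. Proofs for the Extensions (Section 5)

*Proof of Proposition 5.1.* Let $\bar L=\max_{s\le t}L_s$. The KKT conditions give $z_s-z_{s-1}=\sum_x\alpha'_{s,x}x$ with $\alpha'_{s,x}\ge0$. They also give $z_s^\top x\ge L_s$ on $S_{\tau(s)}$, with equality when $\alpha'_{s,x}>0$. As before, choose the samples with positive multipliers to be linearly independent.

The proof of Lemma A.2, with $\delta=\bar L$, gives $\alpha'_{s,x}\le2\kappa\bar L/\sigma$ for $s\le t$. With $r_s=u_s-z_s$, the coefficients of Scheme 1 satisfy
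$$\beta_{s,x}=e^{L_s-u_s^\top x}\le e^{-r_s^\top x},\qquad\text{with equality if }\alpha'_{s,x}>0.$$
This is (9). The argument of Appendix A.2 now applies with $\alpha'_{s,x}$ in place of $L\alpha_{s,x}$, and with $\bar L$ in the definition of $\delta$. ∎

*Proof of Proposition 5.2.* For the logistic loss, (2) holds with $\beta_{s,x}=e^L/(1+e^{u_s^\top x})$. Hence
$$\tfrac12\min\{e^L,\ e^{L-u_s^\top x}\}\le\beta_{s,x}\le e^{L-u_s^\top x}.$$
The upper bound gives the inequality in (9), and it gives (6) with "$\le$". This is all that Lemma A.3 and the bounds on $e_s$ require. The proofs of the results in question use a lower bound on $\beta_{s,x}$ in only two places.

The first is case 3 of Appendix A.2, where $w_s^\top x=1$ and $r_s^\top x<-\delta$. Increase $\delta$ by $\ln2$, and take $\lambda$ small enough that $e^L\ge4\kappa L/\sigma$. Then
$$\beta_{s,x}\ge\tfrac12\min\{e^L,e^\delta\}\ge2\kappa L/\sigma,$$
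as needed. The final bound increases by $\kappa\ln2$.

The second is (12). Take $\lambda$ small enough that $e^L>2C_0$. Then $\beta_{s,x}\le b\le C_0$ forces $u_s^\top x\ge L-\ln(2b)$. This changes (12) by an additive constant only, and the rest of Appendix B is unchanged. ∎
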